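# Approximating Parities by Real Hyperplanes: A Nearly Tight Bound for Arbitrary Feature Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Warmuth asked whether parities can be reduced to unions of simple geometric concepts when examples and concepts may be transformed arbitrarily. We determine how many hyperplanes such a reduction needs if it may mislabel one third of all example–concept pairs. If $k$ hyperplanes in dimension $r$ simulate the parities of $n$ variables, then $k\log(2r)=\Omega(\sqrt n)$. This holds over every field of characteristic other than two, with no bound on precision, and even if the hyperplanes are queried adaptively. It is tight up to a factor of $\log n$. The same bound holds for halfspaces, up to logarithmic factors, if they have inverse polynomial margin. Halfspaces with no margin assumption remain open. The proof combines an exact identity for reciprocals with OpenAI's recent theorems on tensors placed in the plane.

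## 1 Introduction

A prediction preserving reduction [9] transforms the examples and concepts of one class into those of another without changing the labels. Warmuth [10] proposed to study such reductions with no computational restriction on the transformations. He conjectured that parities do not reduce to DNF, and that intersections of two halfspaces do not reduce to halfspaces. Both conjectures are now theorems [3,4]. He also asked whether the first survives when DNF is replaced by unions of halfspaces.

It does not, because a parity of $n$ variables is a union of $\lceil n/2\rceil$ parallel hyperplanes (Section 3). The remaining question is how much a clever transformation can save. For learning, the transformation should be allowed to make errors. Forster's theorem [5] rules out exact reductions to one halfspace, but it does not tolerate a constant fraction of errors.

Two recent results do tolerate errors. Both rest on a geometric method of OpenAI.

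- Cao, Qi and Wang [4] showed that a matrix which *equals* the parity matrix on two thirds of its entries has rank $2^{\Omega(\sqrt n)}$, in any characteristic other than two. Kominers and Thaler obtained a rigidity theorem of the same kind (see the account in [11]).
- Wunderlich [11] showed that a matrix of rank $r$ with nonzero integer entries bounded by $U$, which has the right *signs* on two thirds of the entries, satisfies $\log(2+r)\log(2+U)=\Omega(\sqrt n)$.

The second bound says nothing once the entries have $\sqrt n$ bits. If $k$ halfspaces are first merged into one as in [2], both logarithms grow with $k$, and the resulting bound on $k$ is only about $n^{1/4}$.

We remove the dependence on precision for hyperplanes, and we obtain the optimal exponent $1/2$. In any characteristic other than two, a decision tree of depth $k$ that queries affine subspaces of an $r$-dimensional space needs $k\log(2r)=\Omega(\sqrt n)$ (Theorem 7.1). To our knowledge, no superpolynomial bound on $r$ was known even for one real hyperplane of unbounded precision. For halfspaces of polynomial dimension and inverse polynomial margin, $\sqrt n$ halfspaces are necessary and sufficient up to logarithmic factors (Theorems 3.2 and 7.4).

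Sections 2 and 3 give the definitions and the upper bounds. The new ingredient is in Section 4. On long sequences of inputs with few repetitions, division and testing for zero are computed *exactly* by polynomials of low degree, and the degrees of adaptive tests only add. Section 5 reviews the geometric method. Section 6 combines the two, and Section 7 derives the non-reductions. The idea of bounding repetitions, the cancellation in Lemma 6.1, the networks in Lemma 5.5 and the use of three conjugations are taken from Wunderlich [11], who credits some of them to Kominers and Thaler and to OpenAI.

## 2 The definition of approximate reductions

For a representation class $R$ over an alphabet $\Sigma$, let $R^{[s]}$ be the representations of length at most $s$ and $\Sigma^{[n]}$ the words of length at most $n$. As in [10], a field element counts as one symbol. Logarithms are to base two, and all implied constants are absolute.

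**Definition 2.1** *The class $R_1$* approximately reduces *to $R_2$ if the following holds for all $s,n,\epsilon$ and every distribution on $\Sigma_1^{[n]}\times R_1^{[s]}$. There are a word transformation $f$ and a representation transformation $g$, with outputs of length polynomial in $s$, $n$ and $1/\epsilon$, such that with probability at least $1-\epsilon$ the label of $f(x)$ under $g(y)$ equals the label of $x$ under $y$.*

The transformations need not be computable, and they may depend on the distribution. Thus the definition covers Warmuth's free reductions as well as their randomized versions.

Let $R_{XORsum}$ be the class of exclusive ORs of literals. Put $\mathcal A=\{0,1\}^n\times\{0,1\}^n$ and call its elements *pairs*. With labels $\pm1$, the parity $y$ gives the word $x$ the label
$$H_n(x,y)=(-1)^{x\cdot y}.$$
We write $H$ for $H_n$. Our lower bounds need only the uniform distribution and $\epsilon=1/3$.

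**Definition 2.2** *A* simulation in dimension $r$ *over a field $\mathbb F$ consists of a map $f:\{0,1\}^n\to\mathbb F^r$ and, for each $y$, a concept $g(y)$ over $\mathbb F^r$. On at least two thirds of all pairs, $g(y)$ must give $f(x)$ the label $H(x,y)$.*

## 3 Example reductions

The first reduction is well known in substance (see [6] and [8, Appendix A]).

**Theorem 3.1** *$R_{XORsum}$ reduces exactly to unions of real hyperplanes, to unions of halfspaces, and to intersections of halfspaces.*

Proof: The parity is odd iff $x\cdot y=j$ for some odd $j\le n$. Let $f(x)$ list the monomials of degree at most two. Then $(x\cdot y-j)^2<1/2$ is a halfspace in $f(x)$, and we take the union over odd $j$. For an intersection, take $(x\cdot y-j)^2>1/2$ for all even $j$. Negated literals can only exchange odd and even. □

Errors allow a quadratic saving, by the interpolation used in [1].

**Theorem 3.2** *For $1\le k\le\sqrt n$ there is a simulation by unions of $k$ real hyperplanes with $k\log r=O(\sqrt n\log n)$. There is also a simulation by unions of at most $\sqrt n+1$ halfspaces in dimension $O(n^2)$, whose affine forms have absolute value between $1/2$ and $n^2$ on every $f(x)$.*

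Proof: For a uniform pair, $x\cdot y$ has mean $n/4$ and variance $3n/16$. By Chebyshev's inequality it is within $\sqrt n$ of its mean with probability at least $13/16$. This interval contains at most $\sqrt n+1$ odd integers. Keeping only the corresponding halfspaces of Theorem 3.1 proves the second claim.

For the first, split these integers into $k$ groups of size at most $d=\lceil(\sqrt n+1)/k\rceil$. The equation $\prod_j(x\cdot y-j)=0$, with $j$ ranging over one group, is a hyperplane in the at most $(n+1)^d$ monomials of degree at most $d$. □

## 4 Linearizing zero tests and divisions

A *matrix* is a function on $\mathcal A$, with rows indexed by $x$ and columns by $y$. Products and quotients of matrices are entrywise unless we say otherwise. A function of a sequence $z=(z_1,\dots,z_q)$ of pairs $z_i=(x_i,y_i)$ is also a matrix, with row $x_1\cdots x_q$ and column $y_1\cdots y_q$. We write $G^{\otimes q}(z)=\prod_iG(z_i)$. Note that $H^{\otimes q}=H_{nq}$.

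Suppose the ranks of some matrices sum to at most $R$. Split them into matrices of rank one and count monomials. This shows that a polynomial of degree at most $d$ in them has rank at most
$$\binom{R+d}{d}\le(R+1)^d.\tag{1}$$

The following model contains all the target classes that we consider.

**Definition 4.1** *A* rank tree *over $\mathbb F$ is a finite binary tree with a matrix $Q_v$ at each node $v$. At an internal node, a pair moves left if $Q_v$ vanishes on it and right otherwise. A leaf $v$ carries a second matrix $A_v$ and outputs $A_v/Q_v$; here $Q_v$ must be nonzero on every pair that reaches $v$.*

*Let $r_v$ be the maximum of 1 and the ranks of the matrices at $v$. The* cost *of the tree is the maximum, over paths from the root to a leaf, of $\sum_v\log(2r_v)$, with the leaf included.*

The output of a cheap tree can have full rank. For example, one zero test of rank two computes the identity matrix. We show that its tensor powers nevertheless have low rank on sequences with few repetitions. Fix a positive integer $K$, and put $t=|\mathcal A|=4^n$.

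**Definition 4.2** *A sequence of pairs is* bounded *if no pair occurs in it more than $K$ times.*

**Lemma 4.3** *Let $Q$ be nonzero on $S\subseteq\mathcal A$, and let $q\le K|S|$. There is a polynomial $p$ in $q$ variables, of degree at most $K|S|-q$, such that every bounded $z\in S^q$ satisfies*
$$p\bigl(Q(z_1),\dots,Q(z_q)\bigr)=\prod_{i=1}^q\frac1{Q(z_i)}.$$

Proof: Put $D=K|S|-q$ and $C=\prod_{a\in S}Q(a)^K\ne0$. Let $p(T_1,\dots,T_q)$ be $1/C$ times the coefficient of $s^D$ in the formal power series
$$\prod_{a\in S}(1+sQ(a))^K\;\prod_{i=1}^q(1+sT_i)^{-1}.$$
Each factor $T_i$ comes with a factor $s$, so $p$ has degree at most $D$.

Now substitute $T_i=Q(z_i)$. If $a$ occurs $m_a\le K$ times in $z$, the series becomes $\prod_a(1+sQ(a))^{K-m_a}$. This is a polynomial in $s$ of degree $D$, and its leading coefficient is $C/\prod_iQ(z_i)$. □

The degree does not depend on the size of the entries of $Q$, which is why precision will play no role. The degree is also proportional to $|S|$. Hence all the nodes on one level of a tree together need no more degree than a single test on all of $\mathcal A$.

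**Theorem 4.4** *Let $G$ be the output of a rank tree of cost $\kappa$. For each $q\le t$ there is a matrix $V_q$ of rank at most $2^{5K\kappa t}$ that equals $G^{\otimes q}$ on all bounded sequences.*

Proof: Let $S_v$ be the set of pairs that reach $v$, and put $d_v=K|S_v|$. An *assignment* $\pi$ sends each position in $\{1,\dots,q\}$ to a leaf. Let $J_v$ be the set of positions that it sends into the subtree of $v$. Call $\pi$ *feasible* if $|J_v|\le d_v$ for all $v$. The true assignment of a bounded sequence, which sends $i$ to the leaf reached by $z_i$, is feasible.

For each feasible $\pi$ we define one matrix $F_{\pi,v}$ per node. At a leaf $v$, let $p$ come from Lemma 4.3 for $Q_v$ and $S_v$, and put
$$F_{\pi,v}(z)=p\bigl((Q_v(z_i))_{i\in J_v}\bigr)\prod_{i\in J_v}A_v(z_i).$$

Next let $v$ be internal, with right child $u$. For $J\subseteq J_v$ with $|J|\le d_u$, let $p$ come from Lemma 4.3 for $Q_v$ and $S_u$, and put
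$$N_J(z)=p\bigl((Q_v(z_i))_{i\in J}\bigr)\prod_{i\in J}Q_v(z_i).$$
For $|J|>d_u$ put $N_J=0$. Define
$$F_{\pi,v}=\sum_{J_u\subseteq J\subseteq J_v}(-1)^{|J|-|J_u|}N_J.$$

Suppose that $z$ is bounded and that $z_i\in S_v$ for all $i\in J_v$. Then $N_J(z)$ is 1 if all positions of $J$ move right, and 0 otherwise. By inclusion and exclusion, $F_{\pi,v}(z)$ is 1 if the positions of $J_v$ that move right are exactly those of $J_u$, and 0 otherwise.

Let $V_q=\sum_\pi\prod_vF_{\pi,v}$, summed over feasible $\pi$, and let $z$ be bounded. The true assignment contributes $G^{\otimes q}(z)$. For any other $\pi$, take a node $v$ of least depth at which $\pi$ and the true assignment send different sets of positions to the children. Both have the same set $J_v$, so $F_{\pi,v}(z)=0$. Hence $V_q(z)=G^{\otimes q}(z)$.

It remains to bound the rank. Each $F_{\pi,v}$ is a polynomial of degree at most $d_v$ in at most $2d_v$ matrices of rank at most $r_v$. By (1) its rank is at most
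$$\binom{2d_vr_v+d_v}{d_v}\le\bigl(e(2r_v+1)\bigr)^{d_v}\le(2r_v)^{4d_v}.$$
Exchanging the order of summation gives
$$\sum_vd_v\log(2r_v)=K\sum_{a\in\mathcal A}\ \sum_{v:\,a\in S_v}\log(2r_v)\le Kt\kappa.$$
So each product has rank at most $2^{4K\kappa t}$. The tree has at most $2^\kappa$ leaves, so there are at most $2^{\kappa t}$ assignments. □

## 5 Prices of tensors in the plane

A *placed tensor* has one finite-dimensional factor at each of finitely many sites in the Euclidean plane. Factors at a common site are grouped together. A *wire* with $d$ labels between two sites is the tensor $\sum_{i=1}^de_i\otimes e_i$.

**Definition 5.1** *A* price *assigns a number $P(T)$ to each placed tensor, with $P(0)=-\infty$, so that the following rules hold.*

1. *A wire of length $\ell$ with $d$ labels has price $\ell\log d$. The price of a tensor product is at most the sum of the prices.*
2. *Applying a linear map at each site does not increase the price. Adding or removing a site with a trivial one-dimensional factor does not change it.*
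3. *For tensors of the same format on sites whose convex hull has half-perimeter $\Delta>0$, we have $P(T_1+\dots+T_a)\le\max_iP(T_i)+\Delta\log a$.*

An operator on two registers is placed on a rectangle with its two inputs at the upper corners and its two outputs below them. For a matrix $X$, let $T_X$ be the diagonal operator $e_x\otimes e_y\mapsto X(x,y)\,e_x\otimes e_y$. Let $Y_m$ be the operator that swaps two registers of $m$ bits.

We use the following two results without proof. Both come from OpenAI's work, and we cite the places where they are stated in the form that we need.

**Theorem 5.2** [4, Theorem 2.1] *Over each algebraically closed field of characteristic other than two there is a price such that, on a rectangle of height 1 and width $w$,*
$$P(T_{H_m})=m\bigl(1+\sqrt{1+w^2}\bigr).$$

**Theorem 5.3** [11, Section 3 and Lemma 3.1] *Over $\mathbb C$ there is a price with the following property. Let $Z$ have entries in $2^{-6m}\mathbb Z$, and let $\|Z-Y_m\|_F\le\|Y_m\|_F/64$ in the Frobenius norm. Then, on a rectangle of height 3 and width $0<w\le1$,*
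$$P(Z)\ge2m\sqrt{9+w^2}-32.$$

The conclusion of Theorem 5.3 extends to every $Z$ with dyadic rational entries that satisfies the norm condition. Indeed, for large $m'$ the theorem applies to $Z\otimes Y_{m'}$, which has the same relative error. The factor $Y_{m'}$ consists of two diagonal wires, so it adds at most $2m'\sqrt{9+w^2}$ to the price.

From now on let $n\ge100$, $w=10/\sqrt n$ and $K=2^{16081}$. Recall that $t=4^n$.

**Definition 5.4** *Let $b\ge0$. A matrix $X$ on $\mathcal A^t$ is $b$-*simple *if*
$$X=E+\sum_{j=1}^{3^t}\Omega_jV_j,$$
*where each $V_j$ has rank at most $2^{bt}$, each $\Omega_j$ depends on at most $t/20$ positions, and $E$ is nonzero on at most a $2^{-400t}$ fraction of the sequences.*

**Lemma 5.5** *If $X$ is $b$-simple, then for every price and every rectangle of height 1 and width $w$,*
$$P(T_X)\le t(2n+9+wb).$$

Proof: Consider a term $\Omega V$. Let $\Omega$ depend on the positions in $J$, and write $V=\sum_au_a(x)v_a(y)$ with at most $2^{bt}$ summands. We build $T_{\Omega V}$ from three kinds of wires:

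- two vertical wires, carrying the parts of $x$ and $y$ outside $J$;
- four wires from the center to the corners, carrying the parts inside $J$;
- one wire along the top side, carrying $a$.

The center applies the functional that equals $\Omega(x_J,y_J)$ if its two left labels are both $x_J$ and its two right labels are both $y_J$, and that is zero otherwise. Each corner assembles its copy of $x$ or $y$. The upper corners also multiply by $u_a(x)$ and $v_a(y)$ and discard $a$. Since $nw^2=100$, the price is at most
$$2n(t-|J|)+2n|J|\sqrt{1+w^2}+wbt\le2nt+100|J|+wbt\le t(2n+5+wb).$$

For $E$, put two sites on the vertical center line, at heights $1/4$ and $3/4$. Join them by a wire with one label for each nonzero entry of $E$. Join each of them to its two nearest corners by wires of $nt$ bits. Both sites check that these two labels are the row and column of the chosen entry, and one site multiplies by that entry. The price is at most
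$$\tfrac12(2nt-400t)+4nt\sqrt{\tfrac1{16}+\tfrac{w^2}4}\le2nt-200t+2ntw^2=2nt.$$

There are at most $4^t$ terms, and the half-perimeter is at most 2. Rule 3 therefore adds at most $4t$. □

**Lemma 5.6** *Let $X$ be $b$-simple. Suppose that either*

*(a) $X=H^{\otimes t}$ over a field of characteristic other than two, or*

*(b) the field is $\mathbb R$ and $|X-H^{\otimes t}|\le2^{-t}$ entrywise.*

*Then $b\ge\sqrt n/10$.*

Proof: In case (a), pass to the algebraic closure. Theorem 5.2 gives $P(T_X)\ge t(2n+33)$, because $\sqrt{1+w^2}\ge1+w^2/3$. By Lemma 5.5, $wb\ge24$.

In case (b), replace the values of the $\Omega_j$, the entries of the rank-one factors of the $V_j$ and the nonzero entries of $E$ by close dyadic rationals. The new $X$ is still $b$-simple, and we may keep it within $1/200$ of $H^{\otimes t}$.

Put $m=nt$, and let $W=2^{-m/2}H_m$, which is orthogonal. Using composition of operators, define
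$$U=(I\otimes W)T_X(I\otimes W),\qquad U'=(W\otimes I)T_X(W\otimes I),\qquad Z=UU'U.$$
If $X=H_m$, then $U$ adds the first register to the second modulo two, $U'$ adds the second to the first, and $Z=Y_m$. For our $X$, the operator norm of $Z-Y_m$ is therefore at most $(1+1/200)^3-1<1/64$. This also bounds the relative Frobenius error. The entries of $Z$ are dyadic.

The tensor $Z$ is obtained from three stacked copies of $T_X$ by linear maps at the sites. Lemma 5.5 and the extended Theorem 5.3 give
$$3t(2n+9+wb)\ \ge\ 2nt\sqrt{9+w^2}-32\ \ge\ 6nt+32t-32.$$
The last step uses $2n(\sqrt{9+w^2}-3)\ge200/(\sqrt{10}+3)>32$. Thus $3wb\ge5-32/t\ge3$. □

## 6 A lower bound for rank trees

Theorem 4.4 says nothing about sequences that are not bounded, and a tree may err on some pairs. The next lemma handles both problems.

**Lemma 6.1** *Let $G$ be the output of a rank tree of cost $\kappa$. Let $G'$ agree with $G$ outside a set $B\subseteq\mathcal A$ of at most $t/K$ pairs. Let $\Psi$ be a sum of functions on $\mathcal A^t$, each depending on at most $t/40$ positions. Then $G'^{\otimes t}\Psi$ is $5K\kappa$-simple.*

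Proof: Fix $z\in\mathcal A^t$, and write $[t]=\{1,\dots,t\}$. For $J\subseteq[t]$, call $i\in J$ *heavy in $J$* if $z_i\in B$ or if $z_i$ occurs more than $K$ times in the subsequence $z_J$. Let $h(J)$ be the set of these positions. Then $h(J)\subseteq h([t])$.

Deleting the positions $h([t])$ leaves a bounded sequence that avoids $B$. With the matrices of Theorem 4.4 we therefore have
$$G'^{\otimes t}(z)=\sum_{I\subseteq[t]}\mathbf 1[h([t])=I]\;V_{t-|I|}(z_{[t]\setminus I})\prod_{i\in I}G'(z_i).\tag{2}$$
By Möbius inversion, $\mathbf 1[h([t])=I]=\sum_{J\subseteq[t]}\omega_{I,J}$, where
$$\omega_{I,J}=\sum_{J'\subseteq J}(-1)^{|J|-|J'|}\,\mathbf 1[h(J')=I].$$
The function $\omega_{I,J}$ depends only on $z_J$, and it is zero unless $I\subseteq J$.

Suppose some $j\in J$ is not heavy in $J$. Then $h(J')=h(J'\setminus\{j\})$ for every $J'\subseteq J$, so the terms of $\omega_{I,J}$ cancel in pairs. Thus $\omega_{I,J}(z)\ne0$ implies $J\subseteq h([t])$.

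Substitute this expansion into (2) and multiply by $\Psi$. Let $E$ collect the terms with $|J|>t/40$. It vanishes unless more than $t/40$ positions are heavy in $[t]$. The pairs at heavy positions form a subset of $\mathcal A$ of size at most $|B|+t/K\le2t/K$. There are at most $2^t$ such subsets and at most $2^t$ sets of positions. So $E$ is nonzero on at most a fraction
$$4^t(2/K)^{t/40}=2^{-400t}$$
of the sequences.

Each remaining term is $V_{t-|I|}(z_{[t]\setminus I})$ times a function of a set $L\supseteq I$ of at most $t/20$ positions. Grouping these terms by $(I,L)$ leaves at most $3^t$ of them. □

**Theorem 6.2** *There is an absolute constant $c>0$ with the following property. Let $n\ge100$, and let a rank tree over $\mathbb F$ have output $G$. Suppose that either*

*(a) $\mathbb F$ has characteristic other than two and $G=H$ on at least two thirds of the pairs, or*

*(b) $\mathbb F=\mathbb R$ and $|G-H|\le1/3$ on at least two thirds of the pairs.*

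*Then the cost of the tree is at least $c\sqrt n$.*

Proof: Let $\kappa\ge1$ be the cost, and put $\eta=2^{-121}$. We first assume more: outside a set $B$ of at most $t/K$ pairs, $G=H$ in case (a) and $|G-H|\le\eta$ in case (b). Let $G'$ equal $H$ on $B$ and $G$ elsewhere.

In case (a) we have $G'=H$, and we take $\Psi=1$. In case (b) put $\delta=H/G'-1$, so that $|\delta|\le2\eta$, and take
$$\Psi(z)=\sum_{|S|\le t/40}\ \prod_{i\in S}\delta(z_i).$$
The sum over all $S\subseteq[t]$ would equal $H^{\otimes t}/G'^{\otimes t}$. Hence
$$|G'^{\otimes t}\Psi-H^{\otimes t}|\le(1+\eta)^t\,2^t\,(2\eta)^{t/40}\le2^{-t}.$$
In both cases, Lemmas 6.1 and 5.6 give $5K\kappa\ge\sqrt n/10$.

It remains to reach the stronger assumption with a tree of cost $O(\kappa)$. We use the random translations of Alman and Williams [1]. For $\alpha,\beta\in\{0,1\}^n$, with addition modulo two, put
$$G^{\alpha,\beta}(x,y)=(-1)^{\alpha\cdot y+\beta\cdot x+\alpha\cdot\beta}\,G(x+\alpha,y+\beta).$$
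This is the output of a tree of cost $\kappa$, and $(HG^{\alpha,\beta})(x,y)=(HG)(x+\alpha,y+\beta)$. So at every fixed pair, a random translate is accurate with probability at least $2/3$.

In case (a), first replace each leaf by a zero test on $A_v-Q_v$, followed by the output $1$ if it vanishes and $-1$ otherwise. This adds at most 2 to the cost and preserves every correct output. Now run $m$ independent translates one after another and output the majority. By Hoeffding's inequality, a large odd constant $m$ makes the error probability at each pair at most $1/K$. Some choice of translates therefore errs on at most $t/K$ pairs. The cost is at most $m(\kappa+2)$.

In case (b), let $\phi(s)=2s/(1+s^2)$. This function is odd, bounded by 1 in absolute value, and at least $12/13$ on $[2/3,4/3]$. At each pair, the expectation of $H\phi(G^{\alpha,\beta})$ is at least
$$\tfrac23\cdot\tfrac{12}{13}-\tfrac13>0.28.$$
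As before, there are a constant $m$ and translates $G_1,\dots,G_m$ such that $M=\frac1m\sum_i\phi(G_i)$ satisfies $1/4\le HM\le1$ outside at most $t/K$ pairs.

Fix a polynomial $p$, of constant degree $d$, that is within $\eta$ of $\operatorname{sign}(s)$ for $1/4\le|s|\le1$. Run the $m$ trees one after another and output $p(M)$. If the leaves reached carry $A_i/Q_i$, then $p(M)$ is a quotient with the nonzero denominator $\prod_i(A_i^2+Q_i^2)^d$. Numerator and denominator have degree at most $2md$ in $2m$ matrices of rank at most $2^\kappa$. By (1), the new tree has cost $O(\kappa)$. □

## 7 Non-reductions to hyperplanes and halfspaces

A *subspace tree* is a decision tree whose nodes ask whether a point lies in a given affine subspace. Any Boolean function of $k$ hyperplanes, such as their union, is a subspace tree of depth $k$. Throughout this section $n\ge100$ and $k,r\ge1$.

**Theorem 7.1** *Over any field of characteristic other than two, a simulation in dimension $r$ by subspace trees of depth $k$ satisfies*
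$$k\log(2r)=\Omega(\sqrt n).$$

Proof: Pad every tree $g(y)$ to the complete binary tree of depth $k$, with the answer "yes" leading left. Pass to the algebraic closure, which is infinite. For each node $v$ and each $y$, choose an affine form that vanishes on the queried subspace but on none of the finitely many points $f(x)$ outside it. A generic combination of the defining equations will do.

Let $Q_v(x,y)$ be the value of this form at $f(x)$. This matrix has rank at most $r+1$. The label at a leaf depends only on $y$, so it has rank one. We obtain a rank tree of cost at most $k\log(2r+2)+1$, and Theorem 6.2(a) applies. □

By Theorem 3.2, the bound is tight over the reals up to a factor $O(\log n)$, for every $k\le\sqrt n$.

**Corollary 7.2** *Over any field of characteristic other than two, $R_{XORsum}$ does not approximately reduce to affine subspaces, or to unions of any fixed number of them. The dimension must be $2^{\Omega(\sqrt n)}$.*

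We now turn to real halfspaces. Suppose that each $g(y)$ is a Boolean function of the signs of $k$ affine forms. The function may depend on $y$. Let $A_j(x,y)$ be the value of the $j$th form at $f(x)$.

**Definition 7.3** *Let $0<\gamma\le1$. Such a simulation has* relative margin $\gamma$ *if there are matrices $B_1,\dots,B_k$, of rank at most $r+1$ and with no zero entries, with the following property. On at least two thirds of the pairs, the label is correct and*
$$\gamma B_j\le|A_j|\le B_j\quad\text{for all }j.$$

The usual Euclidean margin is the case where $B_j$ is a product of two norms, which has rank one. Nonzero integer values bounded by $U$ correspond to $B_j=U$ and $\gamma=1/U$.

**Theorem 7.4** *A simulation in dimension $r$ by functions of $k$ real halfspaces with relative margin $\gamma$ satisfies*
$$k\log(2k)\,\log(2/\gamma)\,\log(2r)=\Omega(\sqrt n).$$
*In particular, if $r$ and $1/\gamma$ are polynomial in $n$, then $k\ge\sqrt n/(\log n)^{O(1)}$.*

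Proof: We use the rational approximation of the sign function from [2,7]. Let $u=\lceil\log(1/\gamma)\rceil$, and let $m$ be the least even integer with $3^m\ge6k$. Put
$$\Phi(s)=\prod_{i=0}^u(s+2^{-i})^m,\qquad\sigma(s)=\frac{\Phi(s)-\Phi(-s)}{\Phi(s)+\Phi(-s)}.$$
The denominator has only even powers and positive coefficients, so it is positive on $\mathbb R$. The function $\sigma$ is odd, and $|\sigma|\le1$. For $\gamma\le s\le1$, some $2^{-i}$ is within a factor two of $s$, so $0\le\Phi(-s)/\Phi(s)\le3^{-m}$. Thus $\sigma(s)$ is within $1/(3k)$ of $\operatorname{sign}(s)$ whenever $\gamma\le|s|\le1$.

Let $G(x,y)$ be the multilinear extension of the Boolean function of $g(y)$, evaluated at the numbers $\sigma(A_j/B_j)$. On $[-1,1]^k$ the extension is 1-Lipschitz in each coordinate. So $|G-H|\le1/3$ on at least two thirds of the pairs.

Put $d=m(u+1)$. Multiplying through by $B_j^d$ writes $\sigma(A_j/B_j)$ as a quotient of matrices of rank at most $(2r+3)^d$, with a denominator that never vanishes. The extension has at most $2^k$ terms, whose coefficients depend only on $y$. Hence $G$ is a quotient of matrices of rank at most $2^k(2r+3)^{kd}$. This is a rank tree with one leaf and cost $O(kd\log(2r))$, and Theorem 6.2(b) applies. □

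The case $k=1$ with constant $B_1$ is Wunderlich's theorem. Combining zero tests with margins also covers some halfspaces whose ordinary margin is arbitrarily small.

**Definition 7.5** *A* layered halfspace *is a list of affine forms $\lambda_1,\dots,\lambda_\ell$. It labels a point by the sign of the first form that does not vanish there.*

On a finite set of points this is the halfspace of the form $\sum_j\tau^j\lambda_j$, for all sufficiently small $\tau>0$.

**Corollary 7.6** *Consider a simulation in dimension $r$ by layered halfspaces with $\ell$ layers. Suppose that Definition 7.3 holds with its inequalities required, at each pair, only for the first nonvanishing form. Then*
$$\bigl(\log(2\ell)+\log(2/\gamma)\bigr)\log(2r)=\Omega(\sqrt n).$$

Proof: The common zeros of $\lambda_1,\dots,\lambda_j$ form an affine subspace. As in Theorem 7.1, binary search finds the first nonvanishing form with $\lceil\log\ell\rceil$ zero tests of rank at most $r+1$. At the leaf for form $j$, output $\sigma(A_j/B_j)$, with $\sigma$ as in the previous proof for $k=1$. Apply Theorem 6.2(b). □

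## 8 Conclusion

The geometric version of Warmuth's parity conjecture fails because a parity can be cut into slices. We have shown that for real hyperplanes the obvious slicing is optimal up to a logarithmic factor, whatever the feature map and the precision. For halfspaces of polynomial dimension and inverse polynomial margin it is optimal up to polylogarithmic factors.

Our results fall short of the same statement for arbitrary halfspaces. Lemma 4.3 is purely algebraic and does not see the order of the reals. Signs enter only through a rational approximation, whose degree depends on the margin. Even for one halfspace, a superpolynomial bound without a margin is open; Wunderlich [11] raises a question of this kind.

**Conjecture** A simulation of polynomial dimension by functions of $k$ arbitrary real halfspaces requires $k\ge n^{1/2-o(1)}$.

The other half of Warmuth's geometric question also remains open. Does CNF reduce exactly, with polynomial growth, to unions of halfspaces?

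## References

[1] J. Alman and R. Williams. Probabilistic rank and matrix rigidity. In *Proceedings of the 49th Annual ACM Symposium on Theory of Computing*, 2017.

[2] R. Beigel, N. Reingold, and D. Spielman. PP is closed under intersection. *J. Comput. System Sci.*, 50(2):191–202, 1995.

[3] M. Bun and M. Juvekar. UPP$^{cc}$ is not closed under intersection. 2026. arXiv:2610.37634.

[4] Y. Cao, H. Qi, and H. Wang. Separating PH$^{cc}$ from PSPACE$^{cc}$ via Walsh–Hadamard rigidity. 2026. arXiv:2612.21418.

[5] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.*, 65(4):612–625, 2002.

[6] A. R. Klivans and A. A. Sherstov. Cryptographic hardness for learning intersections of halfspaces. *J. Comput. System Sci.*, 75(1):2–12, 2009.

[7] D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 11:11–14, 1964.

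[8] S. Patel and S. Vempala. Tight bounds for learning polyhedra with a margin. 2026. arXiv:2604.14614.

[9] L. Pitt and M. K. Warmuth. Prediction-preserving reducibility. *J. Comput. System Sci.*, 41(3):430–467, 1990.

[10] M. K. Warmuth. Towards representation independence in PAC learning. In *Analogical and Inductive Inference*, Lecture Notes in Computer Science 397, Springer Verlag, 1989.

[11] H. Wunderlich. Inner product is hard for randomized PP protocols. 2026. arXiv:2612.35214.
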